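\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=2.4cm,vmargin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Populations of theta neurons whose average activity\\ obeys the Wilson--Cowan equations exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We construct a population of deterministic theta neurons whose mean activity (spiking rate) obeys a single first-order equation. The units share excitatory and shunting conductances, and their excitatory reversal potentials have a Pareto distribution. For infinitely many units, started at rest or in an asynchronous state, the equation is exact however fast the conductances vary. With sigmoidal conductances, two such populations obey the Wilson--Cowan equations. For finite networks we bound the error on finite time intervals.
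We then prove a lower bound for general populations of smooth, forward-spiking phase units. Under uniformity and non-degeneracy assumptions, a stable $d$-dimensional equation can reproduce the activity for all small inputs only if the phase response curves have infinite rate-weighted mean square norm in $H^{d+1/2}$. This exponent is optimal for every $d$. If the response curves have a regular shape, an exact Wilson--Cowan equation requires firing rates of infinite variance. In our population all lower moments are finite.

\bigskip

\noindent\textbf{The Wilson--Cowan model assigns one variable to each neural population. Exact reductions of theta neuron networks assign at least two, and they rely on a few units that fire arbitrarily fast. We ask whether either feature can be removed. The second variable can: for a suitable heterogeneity, the spikes of an infinite population add up to a solution of the Wilson--Cowan model itself. The fast units cannot, as long as the neurons are forward-spiking phase units with regular, non-constant response curves and the reduction is to hold for arbitrary small inputs. We determine how rare they can be made with a given number of macroscopic variables.}

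\section{Introduction}

Wilson and Cowan described the activity of a neural population by a first-order relaxation towards a sigmoidal function of its input \cite{WC}. A close relative of their model is the shunting equation studied by Grossberg \cite{Grossberg}. Such equations arise as large-network limits of Markov units with prescribed switching rates \cite{Benayoun}. For deterministic spiking neurons they have been obtained as approximations, chiefly for slow synapses \cite{Ermentrout94}; see \cite{Chow} for a review.

The Ott--Antonsen ansatz \cite{OA} led to exact equations for theta neurons, or equivalently quadratic integrate-and-fire neurons, with Lorentzian excitabilities \cite{Luke,Laing,MPR}. These equations have two real variables per population. Devalle, Roxin and Montbri\'o showed that the second variable is responsible for fast inhibitory rhythms, and they recovered the Wilson--Cowan form when both synapses and inputs are slow \cite{Devalle}. Rational distributions with lighter tails also give exact equations, with more variables \cite{Klinshov,Pyragas,Pietras}.

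Roulet and Mindlin computed the activities of an excitatory and an inhibitory population from their order parameters \cite{RM}. They found that the resulting four-dimensional system resembles the Wilson--Cowan oscillator in parts of its parameter space. They also pointed out that the method is hard to reconcile with the removal of unphysically fast units, and they thinned the tail of their distribution at the price of doubling the dimension. This leaves two questions. Can the resemblance be turned into an identity? And is the exchange between tails and dimension a defect of the residue calculation, or does it constrain every exact reduction?

Here we answer both. We place the heterogeneity in the strength of the excitatory drive, and obtain the Wilson--Cowan equations with no separation of time scales. We then prove a lower bound that assumes neither a sinusoidal phase equation nor analytic dependence on a parameter, and we show that our populations attain it. To our knowledge both results are new. The no-go result of \cite{Goldobin} is of a different kind, since it concerns truncations of a particular cumulant expansion.

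Section \ref{sec:model} introduces the units and Section \ref{sec:count} computes their activity. Section \ref{sec:WC} couples two populations, and Section \ref{sec:finite} treats finite networks. The lower bound and its sharpness are the subject of Section \ref{sec:lower}, and Section \ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Excitable units with distributed reversal potentials}\label{sec:model}

Each unit is a conductance-based quadratic integrate-and-fire neuron,
\begin{equation}\label{eq:unit}
\dot V=V(V-1)+g(t)(\lambda-V)-h(t)V .
\end{equation}
It spikes when $V$ reaches $+\infty$, and continues from $-\infty$. The substitution $V=\tan(\theta/2)$ turns it into a theta neuron that spikes at $\theta=\pi$. Without input, the resting potential is $0$ and the threshold is $1$. The excitatory conductance $g$ has reversal potential $\lambda$, and the inhibitory conductance $h$ is shunting. Both conductances are common to the whole population. They may be any non-negative, measurable, locally bounded functions of time. We write $\kappa=1+g+h$.

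The units differ only in $\lambda$, which has the Pareto distribution
\begin{equation}\label{eq:pareto}
\operatorname{Prob}(\lambda\geqslant L)=L^{-m},\qquad L\geqslant1,
\end{equation}
with $m$ a positive integer. Our main case is $m=1$, in which $1/\lambda$ is uniform on $(0,1)$. We first consider the initial conditions
\begin{equation}\label{eq:initial}
V(0)=v+q\lambda,\qquad q\geqslant0,\quad v<1,\quad v+q\leqslant1 .
\end{equation}
The population starts at rest when $v=q=0$.

Let $\nu(\lambda,t)$ be the number of spikes of a unit during $(0,t]$, and let $\langle\cdot\rangle$ denote the population average. The mean spike count and the activity are
\begin{equation*}
n(t)=\langle\nu(\lambda,t)\rangle,\qquad \phi(t)=\dot n(t).
\end{equation*}
Thus $\phi$ is the flux through $\theta=\pi$, as in \cite{RM}.

The count is finite. If $g\leqslant G$, then $\dot V\leqslant V^2+\lambda G$ wherever $V\geqslant0$, so consecutive spikes are at least $\pi/(2\sqrt{\lambda G})$ apart. For any initial voltage this gives
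\begin{equation}\label{eq:isi}
\nu(\lambda,t)\leqslant1+\frac{2t}{\pi}\sqrt{\lambda G},
\end{equation}
which is integrable under Eq.~\eqref{eq:pareto}.

\section{Counting the spikes of the population}\label{sec:count}

The usual substitution $V=-\dot\psi/\psi$ linearizes Eq.~\eqref{eq:unit}:
\begin{equation}\label{eq:linear}
\ddot\psi+\kappa\dot\psi+\lambda g\psi=0,\qquad \psi(0)=1,\quad\dot\psi(0)=-(v+q\lambda).
\end{equation}
Spikes are the zeros of $\psi$ in time. We count them through the zeros of $\psi$ in $\lambda$, which we now allow to be complex. The following form of Sturm's oscillation theorem is proved in Appendix \ref{app:zeros}.

\begin{lemma}\label{lem:zeros}
Fix $t>0$. The zeros $\mu_1<\mu_2<\cdots$ of the entire function $\lambda\mapsto\psi(t,\lambda)$, if any, are real, simple and larger than $1$. Moreover $\sum_j1/\mu_j<\infty$, and
\begin{equation*}
\psi(t,\lambda)=\psi(t,0)\prod_j\Big(1-\frac{\lambda}{\mu_j}\Big),
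\qquad
\nu(\lambda,t)=\#\{j:\mu_j\leqslant\lambda\}\quad\text{for real }\lambda .
\end{equation*}
\end{lemma}

A unit has therefore emitted its $j$-th spike by time $t$ exactly when $\lambda\geqslant\mu_j$. Since $\mu_j>1$, the fraction of such units is $\mu_j^{-m}$, and
\begin{equation}\label{eq:trace}
n(t)=\sum_j\mu_j^{-m}.
\end{equation}

This sum can be evaluated without locating any zero. For $|\lambda|<1$ the lemma shows that $\psi$ never vanishes. Hence $V$ is analytic in that disk, with an expansion $V(t,\lambda)=\sum_{k\geqslant0}u_k(t)\lambda^k$. Taking the logarithm of the product,
\begin{equation*}
\int_0^tV(s,\lambda)\,{\rm d}s=-\log\psi(t,\lambda)
=-\log\psi(t,0)+\sum_{k\geqslant1}\frac{\lambda^k}{k}\sum_j\mu_j^{-k}.
\end{equation*}
The coefficient of $\lambda^m$ gives $n(t)=m\int_0^tu_m\,{\rm d}s$, that is, $\phi=mu_m$. Inserting the expansion in Eq.~\eqref{eq:unit} gives
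\begin{equation}\label{eq:hierarchy}
\dot u_k=-\kappa u_k+\sum_{j=0}^ku_ju_{k-j}+\delta_{k1}\,g ,
\end{equation}
with $u_0(0)=v$, $u_1(0)=q$ and all other coefficients initially zero. If $v=0$, then $u_0$ vanishes for all time. We have proved our first result.

\begin{theorem}\label{thm:exact}
Let an infinite population obey Eqs.~\eqref{eq:unit} and \eqref{eq:pareto}, with measurable, locally bounded $g,h\geqslant0$ and with $V(0)=q\lambda$, $0\leqslant q\leqslant1$. Its activity is $\phi=mu_m$, where
\begin{equation}\label{eq:cascade}
\dot u_1=-\kappa u_1+g,\qquad
\dot u_k=-\kappa u_k+\sum_{j=1}^{k-1}u_ju_{k-j}\quad(2\leqslant k\leqslant m),
\end{equation}
and $(u_1,\dots,u_m)$ starts at $(q,0,\dots,0)$. In particular, for $m=1$,
\begin{equation}\label{eq:main}
\boxed{\ \dot\phi=-\phi+(1-\phi)\,g(t)-\phi\,h(t),\qquad\phi(0)=q.\ }
\end{equation}
\end{theorem}

As a check, take constant conductances. A unit then fires at rate $\pi^{-1}\sqrt{\lambda g-\kappa^2/4}$ when the radicand is positive. The integral of this rate against $\lambda^{-2}{\rm d}\lambda$ is $g/\kappa$, which is the fixed point of Eq.~\eqref{eq:main}.

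Appendix \ref{app:initial} extends the result to other initial conditions. Eqs.~\eqref{eq:cascade} remain exact for a population that starts in a stationary asynchronous state. For $m=1$, the activity approaches a solution of Eq.~\eqref{eq:main} exponentially if the initial voltages are independent of $\lambda$ and lie in a compact set below threshold. For completely arbitrary initial voltages, Eq.~\eqref{eq:main} predicts the cumulative count to within one spike per unit, for all time.

Summing reciprocal eigenvalues is a classical device, which underlies the Bargmann--Schwinger bound on the number of bound states \cite{Bargmann,Schwinger}. There the sum is an upper bound for a count. Under the Pareto distribution it equals the mean count. There is also a formal link with \cite{MPR}. If $\lambda$ were Lorentzian with center $0$ and width $\Delta\to0$, the part of the distribution with $\lambda>1$ would approach Eq.~\eqref{eq:pareto} with $m=1$ after normalization. The equations of that theory, to first order in $\Delta$, would take the form of Eq.~\eqref{eq:main}.

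\section{Results for the neural oscillator}\label{sec:WC}

We now take an excitatory and an inhibitory population, both with $m=1$, and mark the inhibitory one with tildes. Theorem \ref{thm:exact} holds for arbitrary conductances, so it also holds for those generated by the network.

With instantaneous linear synapses, $g=\rho+k_E\phi$ and $h=k_I\tilde\phi$, where all constants are non-negative. Together with the analogous choice for the inhibitory population, this gives the shunting equations
\begin{subequations}\label{eq:shunting}
\begin{align}
\dot\phi&=-\phi+(1-\phi)(\rho+k_E\phi)-k_I\phi\tilde\phi,\\
\dot{\tilde\phi}&=-\tilde\phi+(1-\tilde\phi)(\tilde\rho+\tilde k_E\phi)-\tilde k_I\tilde\phi^2 .
\end{align}
\end{subequations}
The activities saturate at $1$, although no saturating function has been put into the units.

Next let $S$ be any Lipschitz function with values in $[0,1]$, for instance $S(I)=1/(1+e^{-I})$. The choice $g=S(I)$, $h=0$ yields $\dot\phi=-\phi+(1-\phi)S(I)$, which is the equation of \cite{WC} with its refractory factor.

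Finally, take $g=S(I)$ and $h=1-S(I)$, so that $\kappa=2$. In terms of the phase $\theta=2\arctan(V-1)$, the units become
\begin{equation}\label{eq:theta}
\dot\theta=1-\cos\theta+(1+\cos\theta)\big[\lambda S(I)-1\big].
\end{equation}
These are the theta neurons of \cite{RM}, with the drive $\eta+I$ replaced by $\lambda S(I)-1$. A unit fires tonically when $S(I)>1/\lambda$. Thus $S(I)$ is the fraction of units above threshold, which is the meaning that Wilson and Cowan gave it. Eq.~\eqref{eq:main} now reads $\dot\phi=-2\phi+S(I)$.

\begin{corollary}\label{cor:WC}
Let two infinite populations obey Eq.~\eqref{eq:theta}, with $1/\lambda$ uniform on $(0,1)$ and initial conditions as in Theorem \ref{thm:exact}. Put $x=2\phi$ and $\tilde x=2\tilde\phi$, and let the inputs be $I=\rho+k_Ex-k_I\tilde x$ and $\tilde I=\tilde\rho+\tilde k_Ex-\tilde k_I\tilde x$. Then, for all values of the parameters,
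\begin{subequations}\label{eq:WC}
\begin{align}
\tfrac12\dot x&=-x+S(\rho+k_Ex-k_I\tilde x),\\
\tfrac12\dot{\tilde x}&=-\tilde x+S(\tilde\rho+\tilde k_Ex-\tilde k_I\tilde x).
\end{align}
\end{subequations}
\end{corollary}

Up to the unit of time, this is the phenomenological model that served for comparison in \cite{RM}. The same argument allows time-dependent $\rho,\tilde\rho$ and any number of populations.

\section{Finite networks}\label{sec:finite}

Consider $N$ units with $\lambda_i=N/i$ and $V_i(0)=q\lambda_i$, for $i=1,\dots,N$. Let $n_N(t)$ be their mean spike count. By Lemma \ref{lem:zeros}, exactly $\lfloor N/\mu_j\rfloor$ of them have emitted a $j$-th spike, so
\begin{equation*}
n_N(t)=\frac1N\sum_j\Big\lfloor\frac N{\mu_j}\Big\rfloor .
\end{equation*}
We compare this with Eq.~\eqref{eq:trace} for $m=1$, and use Eq.~\eqref{eq:isi}. If $\phi$ solves Eq.~\eqref{eq:main} and $g\leqslant G$, then
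\begin{equation}\label{eq:error}
0\leqslant\int_0^t\phi\,{\rm d}s-n_N(t)
\leqslant\sum_j\frac1{\max(N,\mu_j)}
=\int_N^\infty\frac{\nu(\lambda,t)}{\lambda^2}\,{\rm d}\lambda
\leqslant\frac1N+\frac{4t}\pi\sqrt{\frac GN}.
\end{equation}
This estimate is deterministic and uniform over the inputs, which allows us to close the loop.

Measure the activity in a window of length $\delta$,
\begin{equation*}
\phi_N(t)=\frac{n_N(t)-n_N(t-\delta)}{\delta},
\end{equation*}
with the convention $n_N(t)=qt$ for $t<0$. Define $\tilde\phi_N$ in the same way for a second population of $N$ units. Let the four conductances be functions of $(\phi_N,\tilde\phi_N)$. If they are bounded, Eq.~\eqref{eq:isi} prevents spikes from accumulating, and the network is defined for all time.

\begin{theorem}\label{thm:finite}
Suppose that the conductances are Lipschitz functions of the two activities, with values in $[0,G]$. Let $(\phi,\tilde\phi)$ solve the corresponding pair of Eqs.~\eqref{eq:main}, starting at $(q,\tilde q)\in[0,1]^2$. For each $T$ there is a constant $C$, independent of $N$ and $\delta$, such that
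\begin{equation*}
\sup_{0\leqslant t\leqslant T}\big(|\phi_N-\phi|+|\tilde\phi_N-\tilde\phi|\big)\leqslant C\Big(\delta+\frac1{\delta\sqrt N}\Big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\varphi$ solve Eq.~\eqref{eq:main} with the conductances that the first finite population actually receives, and put $\varphi=q$ for $t<0$. Then $0\leqslant\varphi\leqslant1$ and $|\dot\varphi|\leqslant1+G$. Applying Eq.~\eqref{eq:error} at $t$ and at $t-\delta$ gives
\begin{equation*}
|\phi_N-\varphi|\leqslant(1+G)\delta+\frac1\delta\Big(\frac1N+\frac{4T}\pi\sqrt{\frac GN}\Big).
\end{equation*}
The same holds for the second population. Hence $(\varphi,\tilde\varphi)$ solves the closed equations up to an error bounded by a constant times the right-hand side. Gronwall's inequality completes the proof.
\end{proof}

With $\delta=N^{-1/4}$ the error is $O(N^{-1/4})$. The theorem covers Eqs.~\eqref{eq:WC}. It also covers Eqs.~\eqref{eq:shunting} if the synapses are cut off at activities above $1$, which does not alter the limit.

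\section{A lower bound for exact activity equations}\label{sec:lower}

Our populations still contain arbitrarily fast units. To see whether another neuron model could avoid them, we consider general phase units
\begin{equation}\label{eq:general}
\dot\theta=v_\xi\big(\theta,I(t)\big),
\end{equation}
which spike at $\theta=\pi$. The type $\xi$ has an arbitrary probability distribution. The velocity is measurable in $\xi$ and continuously differentiable in $(\theta,I)$. We measure the input from a baseline $I=0$.

At the baseline, each type is assumed to be either firing or resting. A firing type has $v_\xi(\theta,0)>0$ for all $\theta$, and a rate $r=r_\xi>0$. A resting type sits at a zero of $v_\xi(\cdot,0)$, and has $r=0$. The population starts in the \emph{asynchronous state}, in which the phases of each firing type have density $r/v_\xi(\theta,0)$.

For a firing type, let $\theta(a)$ be the phase of an unperturbed unit at time $a$ before a spike. In the coordinate $a$, Eq.~\eqref{eq:general} becomes
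\begin{equation}\label{eq:phase}
\dot a=-1-Y(a,I),\qquad Y(a,I)=\frac{v_\xi(\theta(a),I)}{v_\xi(\theta(a),0)}-1 .
\end{equation}
The phase response curve is $Z(a)=\partial_IY(a,0)$, and it has period $1/r$. We make three assumptions.

\begin{itemize}
\item[(A1)] The mean rate $\langle r\rangle$ is finite.
\item[(A2)] For each $T$ there are $M,\varepsilon>0$, the same for all types, with the following two properties. Firing types satisfy $|Y(a,I)|\leqslant M|I|$ for $0\leqslant a\leqslant T$ and $|I|\leqslant\varepsilon$. Resting types do not reach $\theta=\pi$ during $[0,T]$ under inputs bounded by $\varepsilon$.
\item[(A3)] A positive fraction of the units are firing and have a non-constant $Z$.
\end{itemize}

Assumption (A2) allows units on both sides of a saddle-node bifurcation on the circle, arbitrarily close to it. Assumption (A3) sets aside perfect integrators, whose asynchronous activity simply copies the input \cite{Knight}.

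We say that the population has a \emph{$d$-dimensional activity equation} if there are $C^1$ functions $F,H$, with $F(0,0)=0$, such that
\begin{equation}\label{eq:reduction}
\dot X=F(X,I),\qquad X(0)=0\in\mathbb R^d,\qquad n(T)=\int_0^TH(X,I)\,{\rm d}t .
\end{equation}
We require this for every $T$ and every smooth input whose supremum is small enough, depending on $T$. The variables $X$ need not be order parameters. We call the equation \emph{stable} if all eigenvalues of $\partial_XF(0,0)$ have negative real part. We say it is of \emph{Wilson--Cowan form} if it reads $\tau\dot\phi=-\phi+S(I)$, with $X=\phi-S(0)$, for some $\tau>0$ and some $C^1$ function $S$.

The obstruction comes from the response to two pulses. The first can be shaped so that it leaves no first-order trace in $X$, and then it cannot interfere with the second. Microscopically, this means that a combination of the first $d+1$ derivatives of $Z$ is uncorrelated across the population at different values of $a$. It must then be zero, or at least as rough as white noise. Appendix \ref{app:lower} gives the proof. We use the Sobolev norm $\|f\|_{H^s}^2=\int(1+k^2)^s|\hat f(k)|^2{\rm d}k$.

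\begin{theorem}\label{thm:lower}
Assume (A1)--(A3), and suppose that the population has a $d$-dimensional activity equation. Suppose also that the equation is stable, or that no single positive rate is shared by a positive fraction of the units. Then there is a cutoff $\chi\in C_c^\infty(0,\infty)$ such that
\begin{equation}\label{eq:lower}
\big\langle\,r\,\|\chi Z\|^2_{H^{d+1/2}}\big\rangle=\infty .
\end{equation}
If the equation is of Wilson--Cowan form, Eq.~\eqref{eq:lower} holds with $d$ replaced by $0$.
\end{theorem}

To express this in terms of rates, we say that the responses are \emph{regular of order} $\gamma\geqslant0$ if all firing types satisfy
\begin{equation}\label{eq:regular}
|Z^{(j)}(a)|\leqslant C_{j,T}\,(1+r)^{j-\gamma},\qquad 0\leqslant a\leqslant T,
\end{equation}
for every $j\geqslant0$ and every $T$. This is how a smooth profile of amplitude $(1+r)^{-\gamma}$ behaves when it is traversed $r$ times per unit time. Interpolation between integer orders gives
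\begin{equation}\label{eq:interp}
\|\chi Z\|^2_{H^s}\leqslant C(1+r)^{2s-2\gamma},\qquad s\geqslant0 .
\end{equation}
Inserting this in Eq.~\eqref{eq:lower} proves the following.

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem \ref{thm:lower}, if the responses are regular of order $\gamma$, then
\begin{equation}\label{eq:moments}
\big\langle(1+r)^{2d+2-2\gamma}\big\rangle=\infty .
\end{equation}
In particular, the rates cannot have finite moments of all orders. An equation of Wilson--Cowan form requires $\langle r^2\rangle=\infty$.
\end{corollary}

Within this class, bounded, Gaussian-tailed and lognormal rates are excluded in every dimension. For example, suppose that the $v_\xi$ and each of their derivatives are bounded uniformly in $\xi$, and that $v_\xi(\pi,0)\geqslant c>0$. If $L$ bounds $|\partial_\theta v_\xi|$, then $v_\xi(\theta(a),0)\geqslant ce^{-La}$, and resting units lie at distance at least $c/L$ from $\pi$. This gives (A1), (A2), Eq.~\eqref{eq:regular} and bounded rates. If such a population satisfies (A3), it has no stable activity equation of any dimension.

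We now show that the bounds are attained. In each of the next three cases, a shifted voltage $W$ obeys $\dot W=W^2+\eta$ at the baseline. The firing types have $\eta=k^2>0$, $r=k/\pi$ and $W=k\cot ka$. Their response is $Z=(\partial_I\dot W)/(W^2+k^2)$, and $Y$ is $Z$ times a smooth function of $I$ that vanishes at $0$ and is the same for all types. The resting types start at $W\leqslant0$ and satisfy $\dot W\leqslant W^2+C|I|$ for $0\leqslant W\leqslant1$, so small inputs cannot make them spike within a given time. Assumptions (A1)--(A3) then follow from the formulas below.

\medskip\noindent\emph{Every dimension.} Take Eqs.~\eqref{eq:unit} and \eqref{eq:pareto} with $m=d$, a constant $g>0$, and $h=h_0+I$ with $h_0>0$. By Appendix \ref{app:initial}, Eqs.~\eqref{eq:cascade} form a $d$-dimensional activity equation. It is stable, since its only eigenvalue is $-\kappa_0=-(1+g+h_0)$. With $W=V-\kappa_0/2$ we find
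\begin{equation*}
Z(a)=-\frac{\sin2ka}{2k}-\frac{\kappa_0}2\,\frac{\sin^2ka}{k^2},\qquad
\operatorname{Prob}(r>R)=\Big(\frac{g}{\pi^2R^2+\kappa_0^2/4}\Big)^d .
\end{equation*}
Here $\gamma=1$, so Eq.~\eqref{eq:moments} demands an infinite moment of order $2d$. All lower moments are finite. By Eq.~\eqref{eq:interp}, $\langle r\|\chi Z\|_{H^s}^2\rangle$ is finite for every $\chi$ and every $s<d+1/2$. The exponent in Theorem \ref{thm:lower} is therefore optimal for every $d\geqslant1$.

\medskip\noindent\emph{The Wilson--Cowan form.} For Eq.~\eqref{eq:theta} with $m=1$ and the logistic $S$,
\begin{equation*}
Z(a)=\frac{S'(0)}{S(0)}\,(1+k^2)\frac{\sin^2ka}{k^2},\qquad
\operatorname{Prob}(r>R)=\frac{S(0)}{1+\pi^2R^2}.
\end{equation*}
Here $\gamma=0$. All moments of order less than $2$ are finite, and so is $\langle r\|\chi Z\|_{H^s}^2\rangle$ for $s<1/2$. Both statements about the Wilson--Cowan form are thus optimal.

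\medskip\noindent\emph{Additive currents.} The theta neurons of \cite{MPR,RM} obey $\dot W=W^2+\eta+I$. They have $Z=k^{-2}\sin^2ka$ and $\gamma=2$, so Eq.~\eqref{eq:moments} becomes $\langle(1+r)^{2d-2}\rangle=\infty$. This is impossible for $d=1$. Hence \emph{no distribution of $\eta$ with $0<\langle r\rangle<\infty$ has a one-dimensional activity equation}, and a change of model such as that of Section \ref{sec:model} was necessary. The Lorentzian has $d=2$ and finite rate moments of all orders below $2$. The product of two Lorentzians, introduced in \cite{RM} for Adler units, is a linear combination of two Lorentzians. For theta neurons it therefore gives $d=4$, with finite rate moments of all orders below $6$. Each of these distributions attains the bound for its dimension.

\medskip

The regularity assumption in Corollary \ref{cor:rates} cannot be dropped. Modify each unit of Eq.~\eqref{eq:theta} so that it spikes on only one of every $\ell=\lceil\sqrt\lambda\,\rceil$ turns, with the first such turn chosen uniformly at random. This is again a smooth phase unit, on an $\ell$-fold cover of the circle, and its expected count is $\nu/\ell$. Give $\lambda$ a density proportional to $\ell\lambda^{-2}$, which is integrable. The activity is then a constant multiple of the original one, although no rate exceeds $1/\pi$. The fast motion survives in $Z$, which is why Theorem \ref{thm:lower} is stated in terms of response curves.

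\section{Discussion and conclusions}\label{sec:discussion}

The agreement that Roulet and Mindlin observed between spiking populations and the Wilson--Cowan oscillator can be made exact, at all parameter values, by changing where the heterogeneity enters. The derivation counts spikes directly and uses no order parameter. It shows that the second macroscopic variable emphasized in \cite{Devalle} is not forced by deterministic spiking as such. It is forced for theta neurons with additive heterogeneity, for every distribution with finite positive mean rate.

The construction has a cost. We do not propose Pareto reversal potentials as a physiological measurement. The sigmoid of Eqs.~\eqref{eq:WC} is built into the conductances, although Eqs.~\eqref{eq:shunting} need no such ingredient. The fraction of units faster than $R$ decays as $R^{-2}$, as it does in the Lorentzian theory. Corollary \ref{cor:rates} shows that, under our assumptions, no population with regular responses can obey a Wilson--Cowan equation with a larger decay exponent.

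The lower bound concerns smooth one-dimensional units without noise, and equations that are exact for all small inputs, as the Ott--Antonsen equations are. It does not address approximate reductions, or descriptions restricted to the attractor of one autonomous network. We leave open whether it extends to neurons with several internal variables.

\appendix

\section{On the zeros of the linearized unit}\label{app:zeros}

Here we prove Lemma \ref{lem:zeros}. Eq.~\eqref{eq:unit} can be written as
\begin{equation*}
\frac{\rm d}{{\rm d}t}(V-1)=(V-g-h)(V-1)+g(\lambda-1)-h .
\end{equation*}
For real $\lambda\leqslant1$ the forcing term is non-positive, and $V(0)\leqslant1$ by Eq.~\eqref{eq:initial}. Hence $V\leqslant1$ up to the first zero of $\psi$. Since $V$ would tend to $+\infty$ at such a zero, there is none. So $\psi>0$ and $\nu=0$ for all real $\lambda\leqslant1$.

If $q=0$ and $g=0$ almost everywhere on $[0,t]$, then $\psi$ does not depend on $\lambda$ and the lemma follows. Otherwise put
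\begin{equation*}
w(s)=\exp\int_0^s\kappa,\qquad P(\lambda)=q+\int_0^twg|\psi|^2\,{\rm d}s .
\end{equation*}
The zeros of $\psi$ in time are isolated, so $P>0$. Eq.~\eqref{eq:linear} reads $(w\dot\psi)\dot{}=-\lambda wg\psi$. If $\psi(t,\lambda)=0$, we multiply by $\bar\psi$ and integrate by parts to obtain
\begin{equation*}
\lambda P(\lambda)=\int_0^tw|\dot\psi|^2\,{\rm d}s-v .
\end{equation*}
Every zero is therefore real, and hence larger than $1$.

For real $\lambda$, the quantity $w(\dot\psi\,\partial_\lambda\psi-\psi\,\partial_\lambda\dot\psi)$ starts at $q$ and has time derivative $wg\psi^2$. At time $t$ it equals $P>0$, so the zeros in $\lambda$ are simple. Let $\theta=2\arg(\psi-i\dot\psi)$, chosen continuously with $\theta(0,\lambda)\in(-\pi,\pi)$. The same identity gives
\begin{equation*}
\partial_\lambda\theta(t,\lambda)=\frac{2P}{w(\psi^2+\dot\psi^2)}>0 .
\end{equation*}
As time increases, $\theta$ crosses odd multiples of $\pi$ only upwards, so $\nu=\lfloor(\theta+\pi)/2\pi\rfloor$. As a function of $\lambda$, the count thus starts at $0$ and increases by one at each $\mu_j$.

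Finally, $\psi(t,\cdot)$ is entire because Eq.~\eqref{eq:linear} is linear with data polynomial in $\lambda$. For $|\lambda|\geqslant1$, the vector $(|\lambda|^{1/2}\psi,\dot\psi)$ solves a linear system with coefficients $O(|\lambda|^{1/2})$. Hence $|\psi(t,\lambda)|\leqslant C|\lambda|\exp(C|\lambda|^{1/2})$, and the order is at most $1/2$. Hadamard's factorization theorem gives the convergence of $\sum_j1/\mu_j$ and the product formula, with no exponential factor. \qed

\section{Other initial conditions}\label{app:initial}

In the comparisons below, the population and the macroscopic equation receive the same conductances.

\medskip\noindent\emph{Asynchronous states.} Let the conductances be constant for $t<0$, and start the population from $V=0$ at time $-L$. By Theorem \ref{thm:exact}, the mean count in $(0,t]$ is $m\int_0^tu_m\,{\rm d}s$. As $L\to\infty$, the values $u_k(0)$ tend to the fixed point of the triangular system \eqref{eq:cascade}.

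Now average over $L\in[0,L_0]$ and let $L_0\to\infty$. For a firing type, the state at time $0$ is periodic in $L$, so its averaged count tends to the count from the asynchronous state. For a resting type, the state at time $0$ tends to the resting potential, the lower root of $V^2-\kappa V+\lambda g$. Its count converges unless the limiting trajectory spikes exactly at time $t$. For each type this excludes only countably many $t$.

By Fubini's theorem and dominated convergence, using Eq.~\eqref{eq:isi}, the asynchronous population satisfies $n(t)=m\int_0^tu_m\,{\rm d}s$ for almost every $t$, with the $u_k$ started at the fixed point. The left side is monotone and the right side is continuous, so equality holds for every $t$.

\medskip\noindent\emph{Subthreshold voltages.} Let $m=1$ and $V(0)=v<1$. Section \ref{sec:count} shows that the activity is $u_1$, where by Eq.~\eqref{eq:hierarchy}
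\begin{equation*}
u_0=\frac{v}{w\,\big(1-v\int_0^tw^{-1}{\rm d}s\big)},\qquad
\dot u_1=-(\kappa-2u_0)u_1+g,\qquad u_1(0)=0.
\end{equation*}
Since $w\geqslant e^t$, we have $|u_0|\leqslant Ce^{-t}$. Let $\phi\in[0,1]$ solve Eq.~\eqref{eq:main} with $q=0$. Variation of constants gives $0\leqslant u_1\leqslant\phi\exp(2\int_0^\infty|u_0|)\leqslant C$. The difference $e=u_1-\phi$ obeys $\dot e=-\kappa e+2u_0u_1$ with $\kappa\geqslant1$, so $|u_1-\phi|\leqslant Ct\exp(-t)$. The constants are uniform for $v$ in compact subsets of $(-\infty,1)$. We may therefore average over any distribution of $v$ on such a set that is independent of $\lambda$.

\medskip\noindent\emph{Arbitrary voltages.} Two phases with the same $\lambda$ that start in $[-\pi,\pi)$ remain less than $2\pi$ apart, because trajectories do not cross. Their spike counts differ by at most one. For $m=1$ and any initial voltages, it follows that $|n(t)-\int_0^t\phi\,{\rm d}s|\leqslant1$ for all $t$, where $\phi$ is any solution of Eq.~\eqref{eq:main} with $q\in[0,1]$.

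\section{The response to two pulses}\label{app:lower}

Here we prove Theorem \ref{thm:lower}. Put $A=\partial_XF(0,0)$ and $B=\partial_IF(0,0)$, and let $p$ be the characteristic polynomial of $A$. For an equation of Wilson--Cowan form, take $p=1$ and $d=0$ instead. Write $D={\rm d}/{\rm d}a$ and $Q=D\,p(D)$, an operator of order $d+1$. Derivatives of $Z$ are taken as distributions, and $(f,\chi)$ denotes the pairing with a real test function. By (A2), $Z$ is bounded on bounded intervals uniformly over the types, and resting units do not contribute to the counts below.

\medskip\noindent\emph{Step 1: orthogonality.} Let $\chi_2\in C_c^\infty(0,b)$ and $\chi_1\in C_c^\infty(b,T)$, where $0<b<T$. We claim that
\begin{equation}\label{eq:orth}
\big\langle r\,(QZ,\chi_1)(Z,\chi_2)\big\rangle=0 .
\end{equation}
Apply the input $I(t)=U(T-t)$, where
\begin{equation*}
U=\varepsilon_1U_1+\varepsilon_2\chi_2,\qquad U_1=p(-D)\chi_1 .
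\end{equation*}
The pulse $U_1$ ends before $t_0=T-b$, and the pulse $\chi_2$ begins after $t_0$. We compute
\begin{equation*}
K(\varepsilon_2)=\partial_{\varepsilon_1}n(T)\big|_{\varepsilon_1=0}
\end{equation*}
in two ways.

For a firing type, follow backwards the trajectory that spikes at time $T$. By Eq.~\eqref{eq:phase}, its coordinate $\alpha(\sigma)$ at time $T-\sigma$ satisfies
\begin{equation*}
\alpha'=1+Y\big(\alpha,U(\sigma)\big),\qquad\alpha(0)=0 .
\end{equation*}
We use (A2) on $[0,2T]$. For small $\varepsilon_1,\varepsilon_2$ it gives $1/2\leqslant\alpha'\leqslant3/2$ for all types, and it ensures that every crossing of $\theta=\pi$ is forward. On the lifted circle, the initial coordinates have constant density $r$. The spikes in $(0,T]$ correspond to the initial coordinates in $(0,\alpha(T)]$. Hence
\begin{equation*}
n(T)=\langle r\,\alpha(T)\rangle .
\end{equation*}

Write $\alpha(b)=b+\beta$. The shift $\beta$ does not depend on $\varepsilon_1$. It satisfies $|\beta|\leqslant M|\varepsilon_2|\,\|\chi_2\|_{L^1}$, and $\beta/\varepsilon_2\to(Z,\chi_2)$ as $\varepsilon_2\to0$. Moreover,
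\begin{equation*}
\alpha(T)=T+\beta+\int_b^TY\big(\alpha(\sigma),\varepsilon_1U_1(\sigma)\big)\,{\rm d}\sigma .
\end{equation*}
After division by $\varepsilon_1$, the integral is bounded by $M\|U_1\|_{L^1}$, and it tends to $\int Z(\sigma+\beta)U_1(\sigma)\,{\rm d}\sigma$ as $\varepsilon_1\to0$. By (A1) and dominated convergence,
\begin{equation*}
K(\varepsilon_2)=\Big\langle r\int Z(a)\,U_1(a-\beta)\,{\rm d}a\Big\rangle .
\end{equation*}
Since $|Z|\leqslant M$ and $U_1$ is smooth, dominated convergence applies once more and gives
\begin{equation}\label{eq:micro}
K'(0)=-\big\langle r\,(Z,U_1')(Z,\chi_2)\big\rangle=\big\langle r\,(QZ,\chi_1)(Z,\chi_2)\big\rangle .
\end{equation}

Now use Eq.~\eqref{eq:reduction}. As a function of time, the first pulse is $p({\rm d}/{\rm d}t)$ applied to $\chi_1(T-t)$. Integration by parts and the Cayley--Hamilton theorem give
\begin{equation*}
\partial_{\varepsilon_1}X(t_0)\big|_{\varepsilon_1=0}
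=p(A)\int_0^{t_0}e^{A(t_0-t)}B\,\chi_1(T-t)\,{\rm d}t=0 .
\end{equation*}
The integral of $H$ over $[t_0,T]$ is a $C^1$ function of $X(t_0)$ and $\varepsilon_2$, so it contributes nothing to $K$. The integral over $[0,t_0]$ does not depend on $\varepsilon_2$. Thus $K$ is constant.

For the Wilson--Cowan form, $n(T)$ is an affine functional of $S(I(\cdot))$. The pulses have disjoint supports, so $n(T)$ is a function of $\varepsilon_1$ plus a function of $\varepsilon_2$. Again $K$ is constant, now with $p=1$. In both cases Eq.~\eqref{eq:micro} proves Eq.~\eqref{eq:orth}.

Replacing $\chi_2$ by $-Dp(-D)\chi_2$, we conclude that
\begin{equation}\label{eq:white}
\big\langle r\,(QZ,\chi_1)(QZ,\chi_2)\big\rangle=0
\end{equation}
whenever the two supports lie in disjoint subintervals of $(0,\infty)$.

\medskip\noindent\emph{Step 2: roughness.} This step adapts the classical fact that a process with uncorrelated values cannot be regular \cite{GV}. Suppose that the average in Eq.~\eqref{eq:lower} is finite for every cutoff. Fix $\chi\in C_c^\infty(0,\infty)$ and put $f=\chi\,QZ$. If the cutoff $\chi_0$ equals $1$ near the support of $\chi$, then $f=\chi\,Q(\chi_0Z)$. Since $Q$ has order $d+1$,
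\begin{equation}\label{eq:half}
\big\langle r\,\|f\|^2_{H^{-1/2}}\big\rangle<\infty .
\end{equation}

Take $\zeta\in C_c^\infty(-1,1)$ with integral $1$, and let $f_\delta$ be the convolution of $f$ with $\delta^{-1}\zeta(\cdot/\delta)$. For fixed $\delta$, these functions are bounded and compactly supported uniformly over the types, and $\int f_\delta\,{\rm d}a=(QZ,\chi)$. By Eq.~\eqref{eq:white}, $\langle rf_\delta(a)f_\delta(a')\rangle=0$ when $|a-a'|>2\delta$. On the remaining strip we use $2f_\delta(a)f_\delta(a')\leqslant f_\delta(a)^2+f_\delta(a')^2$. This gives
\begin{equation*}
\big\langle r\,(QZ,\chi)^2\big\rangle
\leqslant4\delta\,\big\langle r\,\|f_\delta\|_{L^2}^2\big\rangle
=\frac2\pi\Big\langle r\int\delta\,|\hat\zeta(\delta k)|^2\,|\hat f(k)|^2\,{\rm d}k\Big\rangle .
\end{equation*}
For $\delta\leqslant1$, the multiplier $\delta|\hat\zeta(\delta k)|^2$ is at most $C(1+k^2)^{-1/2}$, and it tends to zero pointwise as $\delta\to0$. By Eq.~\eqref{eq:half} and dominated convergence, the right side tends to zero. Thus $(QZ,\chi)=0$ for almost every firing type. Using a countable dense family of test functions, we obtain $QZ=0$ on $(0,\infty)$ for almost every firing type.

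\medskip\noindent\emph{Step 3: periodicity.} The operator $Q$ multiplies the $j$-th Fourier coefficient of the periodic function $Z$ by $2\pi ijr\,p(2\pi ijr)$. If the equation is stable, or if $p=1$, this factor is nonzero for every $j\neq0$. In general it can vanish for some $j\neq0$ only at countably many values of $r$, and these have probability zero under the alternative hypothesis. In either case $Z$ is constant for almost every firing type, which contradicts (A3). \qed

\begin{thebibliography}{99}\small
\bibitem{WC} H.~R. Wilson and J.~D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, Biophys. J. \textbf{12}, 1 (1972).
\bibitem{Grossberg} S. Grossberg, Contour enhancement, short term memory, and constancies in reverberating neural networks, Stud. Appl. Math. \textbf{52}, 213 (1973).
\bibitem{Benayoun} M. Benayoun, J.~D. Cowan, W. van Drongelen and E. Wallace, Avalanches in a stochastic model of spiking neurons, PLoS Comput. Biol. \textbf{6}, e1000846 (2010).
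\bibitem{Ermentrout94} B. Ermentrout, Reduction of conductance-based models with slow synapses to neural nets, Neural Comput. \textbf{6}, 679 (1994).
\bibitem{Chow} C.~C. Chow and Y. Karimipanah, Before and beyond the Wilson--Cowan equations, arXiv:1907.07821.
\bibitem{OA} E. Ott and T.~M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos \textbf{18}, 037113 (2008).
\bibitem{Luke} T.~B. Luke, E. Barreto and P. So, Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons, Neural Comput. \textbf{25}, 3207 (2013).
\bibitem{Laing} C.~R. Laing, Derivation of a neural field model from a network of theta neurons, Phys. Rev. E \textbf{90}, 010901 (2014).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o and A. Roxin, Macroscopic description for networks of spiking neurons, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{Devalle} F. Devalle, A. Roxin and E. Montbri\'o, Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks, arXiv:1705.09205.
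\bibitem{Klinshov} V. Klinshov, S. Kirillov and V. Nekorkin, Reduction of the collective dynamics of neural populations with realistic forms of heterogeneity, Phys. Rev. E \textbf{103}, L040302 (2021).
\bibitem{Pyragas} V. Pyragas and K. Pyragas, Mean-field equations for neural populations with $q$-Gaussian heterogeneities, Phys. Rev. E \textbf{105}, 044402 (2022).
\bibitem{Pietras} B. Pietras and E. Montbri\'o, Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions, arXiv:2409.18278.
\bibitem{RM} J. Roulet and G.~B. Mindlin, Average activity of excitatory and inhibitory neural populations, Chaos \textbf{26}, 093104 (2016); arXiv:1608.07364.
\bibitem{Goldobin} D.~S. Goldobin and A.~V. Dolmatova, Ott--Antonsen ansatz is the only admissible truncation of a circular cumulant series, arXiv:1908.00230.
\bibitem{Bargmann} V. Bargmann, On the number of bound states in a central field of force, Proc. Natl. Acad. Sci. USA \textbf{38}, 961 (1952).
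\bibitem{Schwinger} J. Schwinger, On the bound states of a given potential, Proc. Natl. Acad. Sci. USA \textbf{47}, 122 (1961).
\bibitem{Knight} B.~W. Knight, Dynamics of encoding in a population of neurons, J. Gen. Physiol. \textbf{59}, 734 (1972).
\bibitem{GV} I.~M. Gel'fand and N.~Ya. Vilenkin, \emph{Generalized Functions}, Vol.~4 (Academic Press, 1964).
\end{thebibliography}

\end{document}
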